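\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathsf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Entrywise Limits of Orthogonal Dictionary Learning\\ with and without Householder Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Dash and Siripuram gave conditions under which a Householder dictionary in dimension $n$ is recovered in the $l_\infty$ sense from $O(\log n)$ samples. We determine how far such a guarantee extends. We use their coefficient model with fixed sparsity and Gaussian noise levels, and measure the largest entrywise error up to signed permutation. Our lower bounds hold for large $n$ and $p\le n^\beta$ samples, where $\beta>0$ is a small constant.

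First, their condition that the entries of the reflection vector sum to at least $n^\alpha$, $\alpha>1/4$, has the best possible exponent when noise is present. Above it one sample suffices, and below it the error is at least of order $p^{-1/6}$. Second, for a fixed number $m$ of reflections in noise, the error is at least of order $p^{-1/(2m+4)}$. This is attained up to a power of $\log n$ for all but finitely many sparsity levels. Third, \emph{every} orthogonal dictionary can be learned to accuracy $t$ from $\exp(O(t^{-2}\log(1/t)))\log n$ samples. For small $t$, $\exp(\Omega(t^{-2}))\log n$ samples are necessary, even without noise. The estimators in the last two results are not computationally efficient.
\end{abstract}

\section{Introduction}

In orthogonal dictionary learning one observes $Y\in\mathbb R^{n\times p}$, equal to $VX$ up to noise, and seeks the orthogonal matrix $V$. Estimating the columns of a general $V$ in Euclidean norm takes $p$ of order $n$ \cite{AY}. Dash and Siripuram \cite{DS} studied the sample-limited regime $p\ll n$, with a structured dictionary and an $l_\infty$ error. For $V=I-2uu^\T$ they recover $u$ from $O(\log n)$ columns, assuming that $c=\sum_iu_i$ is at least of order $n^\alpha$ with $\alpha>1/4$, and that the products $u_ic$ are bounded. For products of $m$ reflections they propose a heuristic.

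Three observations lead to the present work.
\begin{enumerate}
\item The two assumptions together force $\|u\|_\infty=O(n^{-\alpha})$, so for a fixed accuracy even $\hat u=0$ eventually succeeds. The substance of $l_\infty$ recovery lies in dictionaries that also have large off-diagonal entries.
\item The exponent $1/4$ comes from the analysis of one estimator. It is not evident that it binds other estimators.
\item The saving from $n$ to $\log n$ samples could be due to the Householder structure or to the norm.
\end{enumerate}

We show that the logarithmic dependence on $n$ is due to the norm: it holds for all orthogonal dictionaries. What the number of reflections controls is the dependence on the accuracy $t$. In noise and for typical sparsity levels, this dependence is $t^{-(2m+4)}$ for $m$ reflections. It is exponential in $t^{-2}$, up to a logarithm in the exponent, when there is no structure.

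\section{Problem formulation and result summary}

We observe
\[
Y=VX+\sigma Z,
\]
where $Z$ has i.i.d.\ standard Gaussian entries. As in \cite{DS}, the entries of $X$ are i.i.d., equal to $0$ with probability $1-\theta$ and otherwise uniform on $[1,2]$. The parameters $\theta\in(0,1)$ and $\sigma\ge0$ are fixed and known. The theorem of \cite{DS} has $\sigma=0$, and its robustness experiments have $\sigma>0$. Let $\kappa_j$ be the $j$th cumulant of an entry of $X$, so that $\kappa_1$ is the mean and $\kappa_2$ the variance.

Let $\cH_m$ be the set of products of at most $m$ Householder matrices. An orthogonal $V$ with $\operatorname{rank}(V-I)=r$ is a product of $r$ reflections and no fewer \cite{Uh,DS2}. In particular $\cH_n=O(n)$. The error of an estimate, which may be any matrix, is
\[
d(\hat V,V)=\min_\Pi\|\hat V\Pi-V\|_{\max}.
\]
Here $\Pi$ ranges over signed permutation matrices and $\|\cdot\|_{\max}$ is the largest absolute entry. For a class $\mathcal V$, let $\cR(\mathcal V)$ be the infimum of those $t$ for which some estimator has $\mathbb P(d(\hat V,V)>t)\le1/4$ for all $V\in\mathcal V$. For $\hat u\in[-1,1]^n$ we have $d(I-2\hat u\hat u^\T,I-2uu^\T)\le4\min_\pm\|\hat u\pm u\|_\infty$. Our lower bounds for one reflection therefore apply to the error used in \cite{DS}.

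We write $c(u)=\sum_iu_i$, and $T_j(A)=\sum_la_l^{\otimes j}$ for a matrix with columns $a_l$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for matrices. Constants $C$ may change from line to line. They depend only on $\theta,\sigma$ and on the parameters $m,\alpha,\varepsilon$ where these are declared fixed. Throughout, $n$ is large in terms of the same parameters.

We answer three questions.
\begin{enumerate}
\item Can the exponent $1/4$ be lowered? With noise it cannot (Theorem \ref{t1}).
\item What accuracy is possible for $m$ reflections? With noise, and outside finitely many $\theta$, the exponent of $p$ is $-1/(2m+4)$ (Theorem \ref{t2}).
\item What accuracy is possible with no structure? It is $(\log(p/\log n))^{-1/2}$, up to an iterated logarithm (Theorem \ref{t3}).
\end{enumerate}
All three lower bounds require $p\le n^\beta$ for a small $\beta>0$, which we do not optimize.

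\section{Prior work}

Householder dictionaries were developed as fast transforms in \cite{RGH}. The follow-up \cite{DS2} to \cite{DS} asks for sample lower bounds, and treats one reflection with binary, noiseless coefficients. Guarantees for unstructured dictionaries, such as \cite{SWW,Zhai}, use at least $n$ samples. Auddy and Yuan \cite{AY} show that $\sqrt{n/p}$ is the optimal Euclidean column error in independent component analysis, which gives no entrywise information when $p<n$. We know of no earlier entrywise guarantee for an unrestricted orthogonal dictionary from polylogarithmically many samples.

The closest result of that kind concerns a single linear form. Chen, De and Servedio \cite{CDS} estimate the magnitudes of its largest weights from a dimension-free number of samples, using cumulants and zeros of entire functions. Lemma \ref{zeros} is a quantitative statement of this type. A dictionary raises a further problem, since the large entries of different rows must be assembled into columns. The lower bound in Theorem \ref{t3} exploits this problem.

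Rates governed by the number of colliding atoms are known for mixtures \cite{WY}. In particular, \cite{HMLM} obtains the rate $p^{-1/(2k)}$ for $k$ equally weighted atoms. Theorem \ref{t2} uses this mechanism, but a dictionary has $n$ atoms, and the proof must show that the rank of $V-I$ limits their collisions. We also borrow moment matching and Hermite expansions from this literature, and the idea of hiding structure in random directions from \cite{DKS}.

\section{Limits for the structured orthogonal (Householder) dictionary}

The estimator of \cite{DS} sets $k=(\one-\bar y/\kappa_1)/2$, where $\bar y$ is the average column of $Y$, and returns $\hat u=k/(\sum_ik_i)^{1/2}$. Let $\mathcal V_\alpha=\{I-2uu^\T:\|u\|=1,\ c(u)\ge n^\alpha\}$.

\begin{theorem}\label{t1}
(Householder threshold) Fix $\alpha$.
\begin{enumerate}
\item[(a)] If $0\le\alpha<1/4$ and $\sigma>0$, there is $\beta=\beta(\alpha)>0$ such that $\cR(\mathcal V_\alpha)\ge p^{-1/6}/C$ for all $p\le n^\beta$.
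\item[(b)] If $1/4<\alpha\le1/2$ and $\sigma\ge0$, then for every $p\ge1$ and every unit $u$ with $c(u)\ge n^\alpha$, the estimator of \cite{DS} satisfies
\[
\|\hat u-u\|_\infty\le Cn^{1/2-2\alpha}\sqrt{(\log n)/p}
\]
with probability at least $1-1/n$.
\end{enumerate}
\end{theorem}

Part (b) is a sharpened form of the calculation in \cite{DS}. It shows that neither the boundedness assumption nor the $\log n$ columns are needed. By part (a), no estimator has vanishing error from boundedly many noisy columns when $\alpha<1/4$.

\section{Limits for the general orthogonal dictionary}

\begin{theorem}\label{t2}
(Products of $m$ reflections) Fix $m\ge1$.
\begin{enumerate}
\item[(a)] There is an absolute $\beta>0$ such that, if $\sigma>0$ and $p\le n^\beta$, then
\[
\cR(\cH_m)\ge p^{-1/(2m+4)}/C.
\]
\item[(b)] Let $\sigma\ge0$, and suppose that $\kappa_3,\dots,\kappa_J$ are nonzero, where $J=1600m+4$. This excludes finitely many $\theta$. For all $p$ and all $V\in\cH_m$, Algorithm 1 satisfies, with probability at least $1-1/n$,
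\[
d(\hat V,V)\le C\big((\log n)/p\big)^{1/(2m+4)}.
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Algorithm 1} (finding $V\in\cH_m$).
\begin{enumerate}
\item For each $3\le j\le J$, split the columns of $Y$ into groups $y^{(1)},\dots,y^{(j)}$. For each group form $\tilde y=\sum_be^{2\pi\ii b/j}y^{(b)}$.
\item Average $\operatorname{Re}\tilde y^{\otimes j}/(j\kappa_j)$ within each of $\lceil C\log n\rceil$ batches of groups. Let $\hat T_j$ be the entrywise median of these averages. If there are too few columns, return $I$.
\item Return $\hat V\in\cH_m$ minimizing $\max_j\|T_j(\hat V)-\hat T_j\|_{\max}$.
\end{enumerate}

One might hope to escape Theorem \ref{t2}(a) by requiring a large coordinate sum of every factor. This fails already for two reflections, because factorizations are not unique.

\begin{corollary}\label{cor}
Fix $m\ge2$ and $\sigma>0$. Let $\mathcal V$ consist of the products of $m$ reflections whose unit vectors all satisfy $c(u)\ge2^{-m/2}\sqrt n$. There is an absolute $\beta>0$ such that $\cR(\mathcal V)\ge p^{-1/(2m+2)}/C$ for $p\le n^\beta$.
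\end{corollary}

We now remove the structure. Put $\ell=\log(16+p/\log n)$.

\begin{theorem}\label{t3}
(Arbitrary orthogonal dictionaries) Let $\theta\in(0,1)$ and $\sigma\ge0$ be arbitrary.
\begin{enumerate}
\item[(a)] There is an absolute $\beta>0$ such that $\cR(O(n))\ge1/(C\sqrt\ell)$ for $p\le n^\beta$. If $\sigma>0$ and $0<\varepsilon<1$ is fixed, the same bound holds for $\cH_{\lceil n^\varepsilon\rceil}$, with $\beta=\beta(\varepsilon)$.
\item[(b)] Let $0<t\le1/2$ and $p\ge t^{-C/t^2}\log n$. For all $V\in O(n)$, Algorithm 2 satisfies $d(\hat V,V)\le2t$ with probability at least $1-1/n$. Consequently $\cR(O(n))\le C\sqrt{(\log\ell)/\ell}$ for all $p$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Algorithm 2} (finding $V\in O(n)$).
\begin{enumerate}
\item Form the differences $y-y'$ of $\lfloor p/2\rfloor$ disjoint pairs of columns of $Y$.
\item Consider all half-spaces whose normal vector has at most $\lceil32/t^2\rceil^2+1$ nonzero entries.
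\item Return $\hat V\in O(n)$ that minimizes, to within $1/p$, the largest difference between the empirical probability of such a half-space and its probability under $\hat V$.
\end{enumerate}

\noindent\textbf{Remark.} The bounds in Theorem \ref{t2} differ by a factor $(\log n)^{1/(2m+4)}$, and those in Theorem \ref{t3} by a factor $\sqrt{\log\ell}$. We do not close these gaps or treat $\alpha=1/4$. Algorithms 1 and 2 are exhaustive searches, and we make no claim of speed for them.

\section{Proofs and other details}

Auxiliary letters are local to each proof.

\subsection{Two tools for the lower bounds}

In this subsection $\sigma>0$. For $A\in\mathbb R^{N\times N}$ with $\|A\|\le1/2$, define
\[
y_A=A\bar x+\sqrt{\kappa_2}\,(I-AA^\T)^{1/2}g+\sigma z.
\]
Here $\bar x$ is a centered coefficient vector, and $g,z$ are standard Gaussian vectors, all independent. The first lemma places $A$ in a corner of a dictionary and hides everything else.

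\begin{lemma}\label{hide}
Fix $0\le\alpha<1/4$. There is $\beta(\alpha)>0$ such that the following holds uniformly for $N,p\le n^\beta$, $\|A\|\le1/2$ and $\lambda\in\mathbb R^N$ with $\|\lambda\|\le n^\alpha$. There is a random $V\in\cH_N$ with top-left block $A$ such that:
\begin{enumerate}
\item[(i)] With probability $1-o(1)$, the other entries in the first $N$ rows are at most $n^{-1/3}$ in absolute value, and the first $N$ coordinates of $V\one$ are $\lambda+o(1)$.
\item[(ii)] The law of $Y$, averaged over $V$, is within $o(1)$ in total variation of the following law. The first $N$ rows consist of $p$ independent copies of $\kappa_1\lambda+y_A$. The other rows are independent of them and are distributed as rows of $X+\sigma Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $n'=n-N$, $B=(I-A^\T A)^{1/2}$ and $F=I-A^\T$. For $D\in\mathbb R^{n'\times N}$ with $D^\T D=I$, use the basis-kernel form \cite{SB}
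\[
V=I-MF^{-1}M^\T,\qquad M=\begin{pmatrix}F^\T\\-DB\end{pmatrix}.
\]
Since $M^\T M=F+F^\T$, the matrix $V$ is orthogonal, so $V\in\cH_N$. Its first $N$ rows are $(A,\ WD^\T)$ with $W=F^\T F^{-1}B$. Hence $WW^\T=I-AA^\T$. Splitting $X$ into its first $N$ rows $X_1$ and the rest $X_2$ gives
\[
VX=\begin{pmatrix}AX_1+WD^\T X_2\\X_2+D\Gamma\end{pmatrix},\qquad \Gamma=BX_1-BF^{-1}BD^\T X_2.
\]

Let $b=W^{-1}(\lambda-A\one)$, let $P$ project onto $\one^\perp\subset\mathbb R^{n'}$, and let $E\in\mathbb R^{n'\times N}$ have i.i.d.\ $\mathcal N(0,1/n')$ entries. Take
\[
\tilde D=PE+\one b^\T/n',\qquad D=\tilde D(\tilde D^\T\tilde D)^{-1/2}.
\]
Below, $\lesssim$ hides a fixed power of $Np\log n$, and the estimates hold with probability $1-o(1)$ by Gaussian and Hoeffding tail bounds. We have $\|b\|\lesssim n^\alpha$, $\tilde D^\T\one=b$ and $\|\tilde D^\T\tilde D-I\|\lesssim n^{-1/2}$. Every row of $\tilde D$ has norm $\lesssim n^{-1/2}$. This gives (i) for small $\beta$.

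Write the polar decomposition $PX_2=Q\Sigma$, where $Q$ has orthonormal columns in $\one^\perp$. Then $\|\Sigma/\sqrt{n'}-\sqrt{\kappa_2}I\|\lesssim n^{-1/2}$. Let $E'$ be an independent copy of $E$, and set
\[
G=\sqrt{n'}E^\T Q,\qquad E_*=(I-QQ^\T)E+QQ^\T E'.
\]
The matrices $X,G,E_*$ are independent, $G$ is standard Gaussian, and $E_*$ has the law of $E$. With $G_*=\sqrt{\kappa_2}G+\kappa_1b\one^\T$ we have
\[
\|D^\T X_2-G_*\|_F\lesssim n^{\alpha-1/2},\qquad\|D-E_*\|_F\lesssim n^{\alpha-1/2}.
\]
Define $\Gamma_*$ like $\Gamma$, with $G_*$ in place of $D^\T X_2$. Then $\|\Gamma_*\|_F\lesssim n^\alpha$, and
\[
\left\|VX-\begin{pmatrix}AX_1+WG_*\\X_2+E_*\Gamma_*\end{pmatrix}\right\|_F\lesssim n^{2\alpha-1/2}.
\]
The right side is $o(1)$ for small $\beta$, even with the hidden factor. After adding $\sigma Z$, the two laws are thus within $o(1)$ in total variation.

Given $(X,G)$, the rows of $E_*\Gamma_*+\sigma Z_2$ are i.i.d.\ $\mathcal N(0,\sigma^2I+\Gamma_*^\T\Gamma_*/n')$. Their joint Kullback--Leibler divergence from $\sigma Z_2$ is at most $\|\Gamma_*\|_F^4/(4\sigma^4n')\lesssim n^{4\alpha-1}$. So $E_*\Gamma_*$ may be deleted. Finally $A\one+Wb=\lambda$, so the top block has the law stated in (ii).
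\end{proof}

Let $h=\|\sqrt{f}-\sqrt{f'}\|_{L^2}$ denote the Hellinger distance between densities. Dots denote derivatives in $r$.

\begin{lemma}\label{path}
There is $C_0=C_0(\theta,\sigma)\ge1$ with the following property. Let $A(r)$, $0\le r\le1$, be a smooth path with $\|A(r)\|\le1/2$ and columns $\|a_l(r)\|\le s\le1/C_0$. For every integer $k\ge2$,
\[
h(y_{A(0)},y_{A(1)})\le\sup_r\Big[\sum_{j=3}^k(C_0\sqrt j)^j\|\dot T_j\|+(C_0s\sqrt k)^k\sum_l\|\dot a_l\|\Big],
\]
where $T_j=T_j(A(r))$.
\end{lemma}

\begin{proof}
If $f$ is the density of $y_{A(r)}$, then $h\le\frac12\sup_r\|\dot f/\sqrt f\|_{L^2}$. Let $\phi(z)=\E e^{z\bar x_1}$, and put
\[
P(z)=\sum_{j=2}^k\frac{\kappa_jz^{j-1}}{(j-1)!},\qquad \rho=\phi'-P\phi=\sum_{j\ge k}\rho_jz^j.
\]
The moment generating function of $y_A$ is
\[
\Phi(\xi)=e^{(\sigma^2+\kappa_2)\|\xi\|^2/2}\prod_l\phi(\ip{a_l}\xi)e^{-\kappa_2\ip{a_l}\xi^2/2}.
\]
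Therefore $\dot\Phi=q\Phi+\sum_lq_l\Phi/\phi(\ip{a_l}\xi)$, where
\[
q(\xi)=\sum_{j=3}^k\frac{\kappa_j}{j!}\ip{\dot T_j}{\xi^{\otimes j}},\qquad q_l(\xi)=\ip{\dot a_l}\xi\,\rho(\ip{a_l}\xi).
\]
Let $\varphi$ be the density of $\sigma z$. Let $\nu$ and $\nu_l$ be the laws of $y_A-\sigma z$ and $y_A-\sigma z-a_l\bar x_l$. Inverting the transform gives
\[
\dot f=\nu*q(-\nabla)\varphi+\sum_l\nu_l*q_l(-\nabla)\varphi.
\]
The series involved converge in $L^2(1/\varphi)$ by the estimates below.

We have $f=\nu*\varphi$, and Jensen's inequality gives $f\ge e^{-\kappa_2s^2/2\sigma^2}\nu_l*\varphi\ge\frac14\nu_l*\varphi$. For any probability law $\nu'$, Cauchy--Schwarz gives $\int(\nu'*w)^2/(\nu'*\varphi)\le\int w^2/\varphi$. For $F(\xi)=\sum_j\ip{F_j}{\xi^{\otimes j}}$ with symmetric $F_j$, orthogonality of Hermite polynomials gives
\[
\int\frac{(F(-\nabla)\varphi)^2}\varphi=\sum_jj!\,\sigma^{-2j}\|F_j\|^2.
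\]

Since $\phi$ has no zero near $0$, we have $|\kappa_j|\le C^j(j-1)!$. So the term with $q$ contributes at most $\sum_{j=3}^k(C\sqrt j)^j\|\dot T_j\|$ to $\|\dot f/\sqrt f\|_{L^2}$.

The Taylor coefficients of $\phi$ are at most $2^j/j!$. Using $1/(j-i)!\le j^k/j!$ for $i<k\le j$, then $j^k\le k^ke^j$ and $j!\ge k^ke^{-j}$, we get
\[
|\rho_j|\le C^jj^k/j!\le C^jk^{k/2}/\sqrt{j!}.
\]
The coefficient of $q_l$ in degree $j+1$ has norm at most $|\rho_j|s^j\|\dot a_l\|$. So $q_l$ contributes at most $\|\dot a_l\|k^{k/2}\sum_{j\ge k}(Cs)^j$. Taking $C_0$ large finishes the proof.
\end{proof}

\subsection{Proofs of Theorem \ref{t1}, Theorem \ref{t2}(a) and Corollary \ref{cor}}

\emph{Theorem \ref{t2}(a).} On the set $\{w_1>\dots>w_m>0,\ \|w\|<1/2\}$, the $m-1$ functions $\sum_lw_l^j$, $3\le j\le m+1$, have independent gradients by the Vandermonde determinant. So there is a smooth curve $w(r)$ in this set, with $w(0)\ne w(1)$, along which they are all constant.

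Take $A(r)=s\,e_1w(r)^\T$. Lemma \ref{path} with $k=m+1$ gives $h\le Cs^{m+2}$. Choose $s$ to be a small multiple of $p^{-1/(2m+4)}$. Then $p$ copies of $y_{A(0)}$ and of $y_{A(1)}$ are within $\sqrt p\,h\le1/10$ in total variation.

Apply Lemma \ref{hide} with $N=m$ and $\lambda=0$. The two resulting laws of $Y$ are within $1/10+o(1)$, so every test between them errs with average probability at least $0.45-o(1)$. On the other hand $s\gg n^{-1/3}$. With probability $1-o(1)$, the $m$ largest absolute entries in the first row of $V$ are therefore $sw(0)$ or $sw(1)$, respectively. An estimate with $d(\hat V,V)<s\|w(0)-w(1)\|_\infty/2$ would tell these apart. This proves the bound.

\emph{Theorem \ref{t1}(a).} Repeat this argument with $m=1$ and $\lambda=n^{\alpha'}$, where $\alpha<\alpha'<1/4$. Now $V=I-2uu^\T$ and $1-2u_1c(u)=n^{\alpha'}+o(1)$. Hence $|c(u)|\ge n^\alpha$ with probability $1-o(1)$, and the sign of $u$ is free.

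\emph{Theorem \ref{t1}(b).} Write $c=c(u)$. Then $k=cu+e$, where $\ip\xi e$ is centered and sub-Gaussian with variance proxy $C/p$ for every unit $\xi$. With probability $1-1/n$ we have $\|e\|_\infty\le\epsilon$ and $|\sum_ie_i|\le\epsilon\sqrt n$, where $\epsilon=C\sqrt{(\log n)/p}$. Since $\sum_ik_i=c^2+\sum_ie_i$ and $\epsilon\sqrt n=o(c^2)$,
\[
\|\hat u-u\|_\infty\le C\epsilon(\sqrt n/c^2+1/c)\le C\epsilon\sqrt n/c^2.
\]

\emph{Corollary \ref{cor}.} Use the construction above with $m-1$ reflections on the first $\lfloor n/2\rfloor$ coordinates. It has $\operatorname{rank}(V-I)=m-1$, because $A-I$ is invertible. On the remaining coordinates use the reflection along the constant vector. The additional rows of $Y$ do not depend on the hypothesis. The dictionary is a product of $m$ reflections, and we may take the first to have $c(u)\ge\sqrt{n/2}$.

The product of two reflections is unchanged if both vectors are rotated by a common angle in their plane. Choose their signs so that the angle between them is at most $\pi/2$. Rotate them until their bisector points along the projection of $\one$ onto the plane. Both coordinate sums are then at least $1/\sqrt2$ times the absolute coordinate sum of the original first vector. Doing this to the pairs $(1,2),(2,3),\dots,(m-1,m)$ in turn gives the required factorization. \qed

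\subsection{Proof of Theorem \ref{t2}(b)}

Each $\kappa_j$ is a polynomial in $\theta$ with positive linear coefficient, so only finitely many $\theta$ are excluded.

In Algorithm 1, the cumulants of $\tilde y$ of orders below $j$ vanish. Hence $\E\tilde y^{\otimes j}=j\kappa_jT_j(V)$, which is Good's formula \cite{Good}. The coordinates of $\tilde y$ are centered and sub-Gaussian, so each entry of $\tilde y^{\otimes j}$ has variance at most $C$. The median-of-means bound and a union bound give $\|\hat T_j-T_j(V)\|_{\max}\le C\sqrt{(\log n)/p}$ for all $j$, with probability $1-1/n$. This needs $p\ge C\log n$, and otherwise the theorem is trivial. It remains to prove Lemma \ref{stable} below. We first record a projection lemma.

\begin{lemma}\label{proj}
Given at most $K$ points in $\mathbb R^n$, a vector $\xi_0$ and $\tau>0$, there is a $K^2$-sparse $\zeta$ with $\|\zeta\|_1\le\tau$ such that $|\ip{\xi_0+\zeta}{v-w}|\ge\tau K^{-4}\|v-w\|_\infty$ for every pair $v,w$ of the points.
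\end{lemma}

\begin{proof}
For each pair choose a coordinate attaining $\|v-w\|_\infty$. Give the chosen coordinates of $\zeta$ independent uniform values in $[-\tau/K^2,\tau/K^2]$. Each of the fewer than $K^2$ pairs fails with probability at most $K^{-2}$.
\end{proof}

\begin{lemma}\label{stable}
If $V,W\in\cH_m$ and $\|T_j(V)-T_j(W)\|_{\max}\le\epsilon$ for $3\le j\le J$, then $d(V,W)\le C\epsilon^{1/(m+2)}$.
\end{lemma}

\begin{proof}
Assume $\epsilon\le1$, and denote the columns by $v_l,w_l$. Let $S$ be the set of $l$ for which $\|v_l-e_l\|$ or $\|w_l-e_l\|$ exceeds $0.1$. Since $\|V-I\|_F^2\le4m$, and likewise for $W$, we have $k:=|S|\le800m$. For $l\notin S$, row $l$ of each matrix is also within $0.1$ of $e_l$, because that distance too depends only on the diagonal entry.

\emph{Step 1: columns outside $S$.} Let $\Delta=\max_{l\notin S}\|v_l-w_l\|_\infty$, attained at the entry $(i,l)$. Put $g=2k+3$ and
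\[
q(x)=x^3\prod_{h\in S}(x-V_{lh})(x-W_{lh}),\qquad f(v)=q(v(l))\,(v(i)-W_{il}).
\]
All monomials of $f$ have degree between $3$ and $J$, so $|\sum_h(f(v_h)-f(w_h))|\le C\epsilon$. The terms with $h\in S$ vanish. The term $h=l$ has absolute value at least $0.8^g\Delta$.

For $|x|\le0.1$ we have $|q(x)|\le0.2^{g-3}x^2$ and $|q'(x)|\le g\,0.2^{g-3}x^2$. Also $\sum_{h\ne l}(V_{lh}^2+W_{lh}^2)\le0.02$. So the remaining terms total at most
\[
0.02\,(2g+1)\,0.2^{g-3}\Delta\le\tfrac12\,0.8^g\Delta.
\]
Hence $\Delta\le C\epsilon$.

The columns outside $S$ contribute at most $j\Delta$ to an entry of $T_j(V)-T_j(W)$. To see this, telescope the product and apply Cauchy--Schwarz to two of the remaining factors, using that rows are unit vectors. Therefore
\begin{equation}\label{core}
\Big\|\sum_{l\in S}(v_l^{\otimes j}-w_l^{\otimes j})\Big\|_{\max}\le C\epsilon\qquad(3\le j\le J).
\end{equation}

\emph{Step 2: few columns can collide.} Any $m+1$ indices support a vector $\zeta\ne0$ with $V\zeta=\zeta$. If the corresponding columns all had $\|v_l\|_\infty<1/(m+2)$, we would get $\|\zeta\|_\infty<\|\zeta\|_1/(m+2)$, which is impossible. With $m+2$ indices we can also require $\sum_l\zeta_l=0$. The same argument then shows that $m+2$ columns cannot all be at $l_\infty$ distance less than $1/(m+2)$ from one point.

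Apply Lemma \ref{proj}, with $\xi_0=0$ and $\tau=1$, to the origin and the points $v_l,w_l$, $l\in S$. Let $a_1\le\dots\le a_k$ and $b_1\le\dots\le b_k$ be the projections of the $v_l$ and of the $w_l$. They lie in $[-1,1]$, and by \eqref{core} their power sums of orders $3,\dots,k+2$ agree within $C\epsilon$. There is also $\gamma=\gamma(m)\in(0,1)$ such that at most $m+1$ of the $a_l$ are within $6\gamma$ of any one of them, and at most $m$ are within $6\gamma$ of $0$. By Lemma \ref{proj}, it suffices to show that $t:=\max_l|a_l-b_l|$ satisfies $t^{m+2}\le C\epsilon$.

\emph{Step 3: one dimension.} Let $I_l$ be the interval with endpoints $a_l,b_l$. Call it positive if $a_l\ge b_l$, and negative otherwise. If $I_l$ and $I_{l+1}$ have different signs, then $\max I_l\le\min I_{l+1}$, and we let $z_l$ be the midpoint of these two numbers. For the right choice of sign, $q(x)=\pm\prod(x-z_l)$ has weakly the sign of $I_l$ on every $I_l$. Its degree is at most $k-1$.

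Let $F(x)=\int_0^xy^2q(y)\,dy$, and let $I=I_{l_0}$ have length $t$. Then
\[
C\epsilon\ge\sum_l(F(a_l)-F(b_l))=\sum_l\int_{I_l}x^2|q|\ge\int_Ix^2|q|.
\]
A monic polynomial of degree $e$ has $L^1$ norm at least $t^{e+1}/C_e$ on $I$. If $t>\gamma$, this gives $\epsilon\ge1/C$ and we are done.

Suppose $t\le\gamma$, and let $e$ roots $z_l$ lie within $\gamma$ of $I$. Such a root places $a_{l+1}$ (if $l\ge l_0$) or $a_l$ (if $l<l_0$) within $2\gamma+2t\le4\gamma$ of $a_{l_0}$. These indices are distinct and differ from $l_0$. The other factors of $q$ are at least $\gamma$ in absolute value on $I$.

If $|a_{l_0}|\le2\gamma$, then $e\le m-1$ by Step 2, and the integral is at least $t^{e+3}/C$. Otherwise $e\le m$ and $x^2\ge\gamma^2$ on $I$, and the integral is at least $t^{e+1}/C$. In both cases $t^{m+2}\le C\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{t3}(a) with noise}

We place many columns along a long closed curve. Moving a few columns' worth of mass from one half of the curve to the other changes each neighborhood only slightly, but it changes a global count.

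\emph{The curve.} For a large integer $K$ put
\[
L=4^K+1,\qquad N_0=KL,\qquad\eta=20/L,\qquad s=1/(8C_0\sqrt K).
\]
Let $\mathcal D(x)=L^{-1}\sum_{|k|<L/2}e^{\ii kx}=\sin(Lx/2)/(L\sin(x/2))$. Define $\psi(x)\in\mathbb R^L$ by $\psi(x)_i=\mathcal D(x-2\pi i/L)$. Then $\ip{\psi(x)}{\psi(x')}=\mathcal D(x-x')$, so $\|\psi\|=1$ and $\|\psi'\|\le L/2$.

Let $\vartheta_l$ be the arguments in $(-\pi,\pi]$ of the $N_0$th roots of unity. With $B_w(z)=(z+w)/(1+wz)$, define
\[
e^{\ii x_l(r)}=B_{r\eta}(e^{\ii\vartheta_l}),\qquad\text{that is,}\qquad x_l(r)=\vartheta_l-2\arg(1+r\eta e^{\ii\vartheta_l}).
\]
The $x_l(r)$ are separated by at least $\pi/N_0$, and $|\dot x_l|\le3\eta$. Let $A(r)$ have columns $a_l=s\psi(x_l(r))$, padded with zero rows to be square. Then $\|\dot a_l\|\le30s$.

The large sieve \cite{Mont} states that $\sum_l|F(x_l)|^2\le(L+1/\delta)\sum_k|\hat F(k)|^2$ if $F$ has $L$ consecutive frequencies and the $x_l$ are separated by $2\pi\delta$ modulo $2\pi$. For a unit $\xi$, the function $F=\ip\xi\psi$ has $\sum_k|\hat F(k)|^2=1/L$. Hence $\|A(r)\|^2\le(1+2K)s^2\le1/4$.

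\emph{The two ends of the path are close.} Let $S_k=\sum_le^{\ii kx_l}$. For $k\ge1$, the sum $\sum_lB_w(e^{\ii\vartheta_l})^k$ is $N_0$ times the sum of the Taylor coefficients of $B_w^k$ whose indices are multiples of $N_0$. The constant coefficient is $w^k$. For complex $|w|\le2\eta$ and $|z|\le2$ we have $|B_w(z)|\le3$. So for $k\le N_0/2$ the other coefficients contribute at most $2N_0(\sqrt3/2)^{N_0}$. Cauchy's estimate in $w$ now gives
\[
|\dot S_k|\le N_0k\eta^k+2N_0(\sqrt3/2)^{N_0},\qquad\text{and so}\qquad\sum_{|k|\le N_0/2}|\dot S_k|^2\le CK^2.
\]

Expand $\psi(x)^{\otimes j}=\sum_{|k|\le jL/2}\Psi_ke^{\ii kx}$. The inner product of $\psi(x)^{\otimes j}$ and $\psi(x')^{\otimes j}$ is $\mathcal D(x-x')^j$. Therefore the $\Psi_k$ are orthogonal, and $\|\Psi_k\|^2$ is the $k$th Fourier coefficient of $\mathcal D^j$, which is at most $1/L$. For $j\le K$ it follows that
\[
\|\dot T_j\|=s^j\Big\|\sum_k\Psi_k\dot S_k\Big\|\le Cs^jK/\sqrt L.
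\]
Lemma \ref{path} with $k=K$ gives $h\le CK/\sqrt L+30sN_08^{-K}\le CK2^{-K}$. In particular $h^2\le2^{-K}$ for large $K$.

\emph{Many copies.} Let $\beta_0>0$ be at most $\varepsilon$ and at most the exponent $\beta(0)$ of Lemma \ref{hide}. (For $O(n)$, take $\varepsilon=1/2$.) Assume $p\le n^{\beta_0/8}$, and take
\[
K=K_0+\lceil\log_2(1+p/\log n)\rceil,\qquad M=\lfloor n^{\beta_0/2}\rfloor,
\]
with $K_0$ a large constant. Then $N_0\le Cp^3$, so $MN_0\le n^{\beta_0}$. Draw independent fair bits $r_1,\dots,r_M$, and apply Lemma \ref{hide} with $\lambda=0$ to the block-diagonal matrix with blocks $A(r_b)$.

Up to $o(1)$ in total variation, the data give $M$ independent binary experiments. In each one, the optimal decision errs with probability at least
\[
\tfrac14(1-h^2/2)^{2p}\ge\tfrac14e^{-2ph^2}\ge\tfrac14n^{-\beta_0/4},
\]
provided $K_0$ is large. Thus any procedure recovers all the bits with probability $o(1)$.

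\emph{An accurate estimate recovers the bits.} Suppose that $d(\hat V,V)\le s/10$ and that the event in Lemma \ref{hide}(i) holds. For block $b$, consider those of its $L$ nonzero rows $i$ with $\cos(2\pi i/L)>0$. Count the columns of $\hat V$ that have an entry of absolute value above $s/2$ in one of these rows.

We have $\mathcal D(x)\ge2/\pi$ for $|x|\le\pi/L$, and $|\mathcal D(x)|\le1/4$ for $4\pi/L\le|x|\le\pi$. So the estimate of every column of the block with $|x_l|<\pi/2-\pi/L$ is counted. No estimate of a column with $|x_l|\ge\pi/2+4\pi/L$, or of a column outside the block, is counted.

If $r_b=0$, the count is therefore at most $N_0/2+4K+1$. If $r_b=1$, then $|\vartheta_l|\le\pi/2+\eta$ implies
\[
|x_l|\le\pi/2-\eta+O(\eta^2)<\pi/2-\pi/L.
\]
The count is then at least $N_0/2+20K/\pi-1$, which is larger. So $\hat V$ determines all the bits. We conclude that $\cR\ge s/10\ge1/(C\sqrt\ell)$. \qed

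\subsection{Proof of Theorem \ref{t3}(a) without noise}

We let most of the coefficients play the role of noise. Put $n_1=\lfloor n^{1/4}\rfloor$. Let $V_0\in O(n_1)$ be the random dictionary just constructed, in dimension $n_1$ and for noise variance $\kappa_2$. Choose $\beta$ so small that this construction applies and $p\le\sqrt{n_1}$. Note that $\log n_1$ and $\log n$ are comparable.

Let $D$ be a uniformly random orthonormal $n_1$-frame in $\one^\perp\subset\mathbb R^{n-n_1}$. Let $V$ have first rows $(V_0,\ D^\T)/\sqrt2$, completed uniformly at random to an orthogonal matrix. With probability $1-o(1)$ the entries of $D$ are at most $n^{-1/3}$ in absolute value. So an estimate of $V$ with error $s/15$ still recovers all the bits. It suffices to show that $Y=VX$ can be simulated from $V_0X_1+\sqrt{\kappa_2}Z$, up to $o(1)$ in total variation. The subscripts $1$ and $2$ denote the first $n_1$ rows and the rest.

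Given $X$ and the first $n_1$ rows of $V$, the law of $Y_2$ is invariant under left rotations, and $Y_2^\T Y_2=X^\T X-Y_1^\T Y_1$. So $Y$ can be simulated from $(Y_1,X^\T X)$.

Write $PX_2=Q\Sigma$ as in Lemma \ref{hide}, so that $D^\T X_2=(D^\T Q)\Sigma$. Given $X$, the matrix $D^\T Q$ is distributed as an $n_1\times p$ block of a Haar matrix of order $n_2=n-n_1-1$. Jiang's theorem \cite{Jiang} states that $\sqrt{n_2}$ times such a block is within $o(1)$ in total variation of a standard Gaussian matrix, when both sides of the block are $o(\sqrt{n_2})$. With probability $1-o(1)$ we also have
\[
n_1\|\Sigma^2/n_2-\kappa_2I\|_F^2\le Cn_1p^2(\log n)/n=o(1).
\]
Hence, jointly with $X$, we may replace $\sqrt2\,Y_1$ by $V_0X_1+\sqrt{\kappa_2}Z$.

It remains to show that $X^\T X$ is nearly independent of $X_1$. We use an entropy increment argument in the style of \cite{KV}. Let $X_3$ be the last $\lfloor n/2\rfloor$ rows of $X$. With probability $1-o(1)$ there are distinct rows $i_{kj}$ of $X_3$, $1\le k\le j\le p$, such that row $i_{kj}$ is nonzero in columns $k$ and $j$. Condition on such a support pattern of $X_3$. Let $\mathsf h$ denote the differential entropy of the upper triangle of a symmetric matrix.

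We claim that $\mathsf h(X_3^\T X_3)\ge-Cp^2$. Apply the chain rule column by column. At column $j$, condition further on the earlier columns of $X_3$, and on all of column $j$ except the entries $(X_{i_{kj},j})_{k\le j}$. The map from these $j$ uniform variables to the $j$ new Gram entries has $j-1$ linear components and one squared norm. Its Jacobian is $2\det(X_{i_{kj},k'})_{k,k'\le j}$, and almost surely it is at most two-to-one.

This determinant is affine in each diagonal entry, and the product of the diagonal entries has coefficient $1$. Those entries are independent and uniform on $[1,2]$. For such a variable $U$ we have $\E\log|aU+b|\ge\log|a|-C$, so induction gives $\E\log|\det|\ge-Cj$. The change of variables formula bounds the conditional entropy of column $j$ below by $-Cj$, and the claim follows.

The entries of $X^\T X$ lie in $[0,4n]$, so $\mathsf h(X^\T X)\le p^2\log(4n)$. The rows outside $X_3$ contain $\lfloor n/(2n_1)\rfloor$ independent blocks of $n_1$ rows, each having the same mutual information with $X^\T X$ as $X_1$ does. Therefore
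\[
\lfloor n/(2n_1)\rfloor\,I(X_1;X^\T X)\le\mathsf h(X^\T X)-\mathsf h(X_3^\T X_3)\le Cp^2\log n.
\]
Thus $I(X_1;X^\T X)=o(1)$. By Pinsker's inequality, $X^\T X$ can be replaced by a matrix independent of $X_1$. This completes the simulation. \qed

\subsection{Proof of Theorem \ref{t3}(b)}

For a vector $a$, let $a_1^*\ge a_2^*\ge\cdots$ be its sorted absolute entries. Let $x,x'$ be independent coefficient vectors, and let $g$ be an independent standard Gaussian variable.

\begin{lemma}\label{zeros}
There is $C_1=C_1(\theta,\sigma)$ with the following property. Let $a,b$ be unit vectors and let $0<\delta\le s\le1/2$. Suppose the distribution functions of $\ip a{x-x'}+\sqrt2\sigma g$ and $\ip b{x-x'}+\sqrt2\sigma g$ differ by at most $\epsilon=\delta^{C_1/s^2}$. Then $|a_l^*-b_l^*|\le\delta$ whenever $\max(a_l^*,b_l^*)\ge2s$.
\end{lemma}

\begin{proof}
The function $f(z)=\E e^{z(x_1-x_1')}$ is even, nonconstant and of exponential type, with $|f(z)|\le e^{2|z|^2}$. By Hadamard's theorem it has zeros $\rho$, listed with multiplicity, and $\sum|\rho|^{-2}<\infty$. Let $\rho_0$ be their smallest modulus, and put $R=\rho_0/s$.

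Let $F_a(z)=\prod_lf(a_lz)$, so that $F_a(0)=1$ and $|F_a(z)|\le e^{2|z|^2}$. Both random variables in the statement are sub-Gaussian, so their distribution functions differ at $y$ by at most $C\sqrt\epsilon\,e^{-y^2/C}$. Integration by parts gives
\[
|F_a(z)-F_b(z)|\le C\sqrt\epsilon\,e^{C|z|^2}.
\]

We use the minimum modulus theorem \cite[Ch.~I, Thm.~11]{Levin}. It states that if $F$ is entire, $F(0)=1$ and $0<\eta\le1/2$, then
\[
\log|F(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|w|=2eR}|F(w)|
\]
for $|z|\le R$ outside discs whose radii sum to at most $4\eta R$.

Let $n_a(r)$ count the zeros of $F_a$ in $|z|\le r$. If $\epsilon\le\eta^{C/s^2}$, Rouch\'e's theorem gives $n_a(r)=n_b(r)$ for all $r\le R$ outside a set of measure $8\eta R$. Jensen's formula gives $n_a(R),n_b(R)\le CR^2$.

Put $N_a(y)=\#\{l:|a_l|\ge y\}$ and $\omega=|N_a-N_b|$. Since $n_a(\rho_0/y)=\sum_\rho N_a(y|\rho|/\rho_0)$,
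\[
\omega(y)\le|n_a-n_b|(\rho_0/y)+\sum_{|\rho|>\rho_0}\omega(y|\rho|/\rho_0).
\]
Choose a constant $B\ge2$ with $\sum_{|\rho|>\rho_0}(\rho_0/|\rho|)^B\le1/2$. Multiply by $y^{B-1}$ and integrate over $[s,1]$. As $\omega$ vanishes beyond $1$, the last sum is absorbed by the left side. This gives $\int_s^1\omega(y)y^{B-1}dy\le C\eta R^3$, and hence
\[
\int_s^1\omega\le C\eta s^{-B-2}.
\]
Take $\eta=\delta^{C'}$ with $C'$ so large that the right side is below $\delta$, and then take $C_1$ large. If the conclusion failed, we would have $\omega\ge1$ on an interval of length $\delta$ inside $[s,1]$, a contradiction.
\end{proof}

Let $K=\lceil32/t^2\rceil$. The half-spaces in Algorithm 2 have VC dimension $O(K^2\log n)$. By the standard analysis of minimum distance estimates \cite{DL}, with probability $1-1/n$ the laws of $y-y'$ under $V$ and $W=\hat V$ agree on all of them within $CK\sqrt{(\log n)/p}$. Set
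\[
\gamma=\frac t{4K},\qquad\tau=s=\frac t8,\qquad\delta=\frac{\tau\gamma}{2K^4}.
\]
Since $\delta\ge t^C$, our assumption on $p$ lets us apply Lemma \ref{zeros} to $a=V^\T\xi$ and $b=W^\T\xi$, for every $(K^2+1)$-sparse unit vector $\xi$.

Form a graph on the $4n$ labelled points $\pm v_l,\pm w_l$, joining two points if their $l_\infty$ distance is at most $\gamma$. Call a component \emph{heavy} if one of its points has a coordinate of absolute value at least $t$. We show that a heavy component is small and contains equally many points from $V$ and from $W$.

Replacing the component by its negative if necessary, suppose it contains a point with $v(i)\ge t$. Since rows are unit vectors, at most $K$ of the $4n$ points have $i$th coordinate at least $t/4$. Every point within $K$ steps of $v$ has $i$th coordinate at least $3t/4$. So the component has at most $K$ points and diameter at most $t/4$, and it is disjoint from its negative.

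Apply Lemma \ref{proj}, with $\xi_0=e_i$, to the points whose $i$th coordinate is at least $t/4$. The resulting $\xi=e_i+\zeta$ has norm in $[1/2,2]$, and $|\ip\xi w-w(i)|\le t/8$ for each of the $4n$ points $w$. In particular, every point of the component has projection at least $5t/8$.

Give each column the sign that makes its projection nonnegative, and pair the columns of $V$ with those of $W$ in order of projection. By Lemma \ref{zeros} for $\xi/\|\xi\|$, a point of the component and its partner have projections within $2\delta\le t/8$. The partner therefore has $i$th coordinate at least $3t/8$. By the choice of $\xi$, the two points are within $2\delta K^4/\tau=\gamma$ in $l_\infty$ distance. So the partner lies in the same component, and the two counts are equal.

Now match signed columns within one component from each opposite pair of heavy components. The error there is at most $t/4$. The remaining columns of $V$ and $W$ are equal in number and have all entries below $t$ in absolute value, so they can be matched arbitrarily. Thus $d(W,V)\le2t$. Taking $t=C\sqrt{(\log\ell)/\ell}$ gives the bound on $\cR$, which is trivial if this $t$ exceeds $1/2$. \qed

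\end{document}
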